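# The Minimax Subsample Size for AIC-based Model Averaging with Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling makes it affordable to fit many candidate models, but existing methods do not recover the model weights that the full data would give. We determine how many weighted observations are needed to do so. For logistic and Poisson regression with $q$ predictors, fitted variances bounded below, and a candidate pool containing the full model, the minimax subsample size for reproducing the smoothed AIC weights within a small total variation distance $\epsilon\ge q^{-3/2}$ is of order $q^2\epsilon^{-2/3}$. At any polynomially small accuracy it is of order $\min_{\nu\ge3}(q^{\nu-1}+q^2\epsilon^{-2/\nu})$. The result requires no distributional assumption, does not involve the full data size, and has no logarithmic gap. We also obtain the sharp dependence on the lack of fit when the full model is not a candidate. The rates are attained by an explicit balanced subsampling strategy.

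Keywords: Akaike Weights, Balanced Sampling, Big Data, Coreset, Smoothed AIC

## 1 Introduction

Replacing a massive dataset by a small subset is a standard way to reduce the cost of regression analysis. The literature has two main branches. One chooses the subset so that the parameters of a given model are estimated efficiently, by optimal subsampling probabilities (Wang et al., 2018; Ai et al., 2021) or by deterministic selection (Wang et al., 2019; Yang et al., 2026). The other builds coresets, which approximate a loss function up to a relative error (Munteanu et al., 2018; Jambulapati et al., 2024) or approximate a posterior distribution (Huggins et al., 2016; Naik et al., 2022; Campbell, 2024).

The savings matter most when there are many models to fit. Smoothed AIC (S-AIC) averaging (Buckland et al., 1997) fits up to $2^q$ models. Its weights define the averaged estimator, and they are also reported as measures of model uncertainty and variable importance. Yu et al. (2024) brought subsampling to this setting, and named as a central challenge that the subsample weights should carry the model information of the full data. They derived a subsample AIC, with guarantees for the Kullback–Leibler loss and for the averaged estimator. The weights themselves are not recovered. By their Theorem S.1, the subsample weights have a nondegenerate random limit, given the data, whenever several candidates contain the best model. This leaves open how large a subsample must be to reproduce the full-data S-AIC analysis, and how it should be drawn.

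Three difficulties stand in the way. Firstly, the weights are sensitive to log-likelihood errors of order one. In the Bayesian analogue, Campbell (2024) showed that importance sampling needs a size proportional to the full data size $n$, while optimized weights can achieve a size polylogarithmic in $n$ for a fixed model. The sparsifiers of Jambulapati et al. (2024) have nearly optimal dependence on the dimension, but control relative error. Even for the centered log-likelihood, whose relevant values are of order $q$, such a guarantee would lead to a size of about $q^3\epsilon^{-2}$. Secondly, exponentially many models are refitted on one subsample, and with rare or heavy-tailed covariates the log-likelihood need not be nearly quadratic over the region that they occupy. Thirdly, a lower bound must hold against arbitrary real weights chosen with knowledge of the full data. The bound of this kind in Campbell (2024) is linear in the dimension.

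We overcome these difficulties and determine the minimax size up to constants. Let $D\ge q$ bound the log-likelihood gap between the full model and the best-fitting candidate. For logistic and Poisson regression with fitted variances bounded below, and $D/\epsilon$ at most polynomial in $q$, the size is of order

$$\min_{\nu\ge3}\big(q^{\nu-1}+qD\,\epsilon^{-2/\nu}\big),\tag{1}$$

where $\nu$ ranges over the integers (Theorem 3). The upper bound is attained by **Ta**ylor-**b**alanced **s**ubsampling (TABS), which also reproduces the averaged estimator (Theorem 1). On regular data, $2(q+2)^2$ observations give an error that vanishes as $n$ grows (Corollary 1). The lower bound covers every weighted subsample (Theorem 2). For the pool of all subsets, order $q^2/\log q$ observations are needed already in the normal linear model (Theorem 4). We are not aware of earlier upper or lower bounds for this problem.

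Several ingredients come from earlier work. Polynomial summaries of a log-likelihood appear in Huggins et al. (2017), and subsets that match moments exactly in Litterer and Lyons (2012) and Maalouf et al. (2019). Our sampler is the flight phase of the cube method (Deville and Tillé, 2004), with directions chosen as in discrepancy theory (Lovett and Meka, 2015; Bansal et al., 2019). Sub-Gaussian balancing in a Hilbert space underlies kernel thinning (Dwivedi and Mackey, 2024), and Ercan (2026) constructs sampling laws that combine such control with exact constraints. Proposition 1 is a convenient variant of these results. Our contribution is the rate (1) and the arguments for its two sides.

Section 2 formulates the problem. Section 3 presents the subsampling strategy and its guarantees, Section 4 gives the lower bounds and the minimax size, and Section 5 concludes. All proofs are in the Supplementary Material.

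## 2 Preliminaries

### 2.1 Model Setup and Notations

The data $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^q$, are fixed throughout. The working density of $y$ given $x$ is proportional to $\exp\{yx^{\mathrm T}\beta-\psi(x^{\mathrm T}\beta)\}$, and it need not be correct. The candidate models $\mathcal M_1,\dots,\mathcal M_m$ are distinct coordinate subspaces of $\mathbb R^q$ with dimensions $q_1,\dots,q_m$, so $m\le2^q$.

We write $\|t\|_H=(t^{\mathrm T}Ht)^{1/2}$, and $\mathbf 1$ denotes a vector of ones. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such constants.

### 2.2 General Subsampling Framework

A weighted subsample is a vector $w\in[0,\infty)^n$. Its size $\|w\|_0$ is the number of nonzero entries. Define

$$\ell_w(\beta)=\sum_{i=1}^nw_i\{y_ix_i^{\mathrm T}\beta-\psi(x_i^{\mathrm T}\beta)\},\qquad L_k(w)=\sup_{\beta\in\mathcal M_k}\ell_w(\beta).$$

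The subsample S-AIC weights and estimator are

$$\tilde\omega_k=\frac{\exp\{L_k(w)-q_k\}}{\sum_{l=1}^m\exp\{L_l(w)-q_l\}},\qquad \tilde\beta=\sum_{k=1}^m\tilde\omega_k\tilde\beta_k,\tag{2}$$

where $\tilde\beta_k$ maximizes $\ell_w$ over $\mathcal M_k$. The choice $w=\mathbf 1$ gives the full-data quantities $\ell$, $\hat\beta_k$, $\hat\omega_k$ and $\hat\beta$. We measure accuracy by

$$\mathrm{TV}(\tilde\omega,\hat\omega)=\tfrac12\sum_k|\tilde\omega_k-\hat\omega_k|.$$

This is the largest error in the total weight of any set of models, such as the set of models containing a given predictor.

**Assumption 1.** *The function $\psi$ is smooth on $\mathbb R$ with $\ddot\psi>0$. For some $\tau>0$, $|\psi^{(p)}(u)|\le(p-2)!\,\tau^{p-2}\ddot\psi(u)$ for all $p\ge3$ and all $u$.*

**Assumption 2.** *The $x_i$ are nonzero and span $\mathbb R^q$, and $\ell$ has a maximizer $\hat\beta_{\rm full}$ over $\mathbb R^q$.*

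**Assumption 3.** *For a given $D\ge q$, $\min_k\{\ell(\hat\beta_{\rm full})-\ell(\hat\beta_k)\}\le D$.*

Assumption 1 is a higher-order form of the self-concordance condition of Bach (2010). It holds with $\tau=1$ for Poisson regression and for the normal model with unit variance. For logistic regression, $\ddot\psi(z)=\{2\cosh(z/2)\}^{-2}$ has modulus at most $4\ddot\psi(u)$ on the complex unit disc about $u$, so Cauchy's estimate gives $\tau=4$. Assumption 3 holds with $D=q$ whenever the full model is a candidate.

Let $u_i=x_i^{\mathrm T}\hat\beta_{\rm full}$, let $a_i=\ddot\psi(u_i)$ be the fitted variances, and put $a=\min_ia_i$. The score vanishes at $\hat\beta_{\rm full}$, so

$$F(t):=\ell(\hat\beta_{\rm full})-\ell(\hat\beta_{\rm full}+t)=\sum_{i=1}^nf_i(x_i^{\mathrm T}t),\qquad f_i(s)=\psi(u_i+s)-\psi(u_i)-\dot\psi(u_i)s.$$

The function $F$ is strictly convex with minimum $F(0)=0$. Its level sets are therefore compact.

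## 3 Balanced Subsampling for Smoothed AIC Model Averaging

### 3.1 Subsampling Strategy

The strategy keeps the influential observations and thins the others. The thinning preserves a Taylor polynomial of the log-likelihood exactly and balances the remainder at random.

Its inputs are an integer $\nu\ge3$, numbers $\delta\in(0,1/2]$ and $\lambda\ge1$, and an integer $r_1>d:=\binom{q+\nu-1}{q}$. Set

$$\Lambda=4(D+2q+\lambda),\qquad R=(2e\Lambda)^{1/2},\qquad T=\{t:F(t)\le\Lambda\}.$$

First, we give weight one to every observation whose linear predictor has a wide profile likelihood interval. These form the set

$$\mathcal K_1=\{i:\rho_i>1/\tau\},\qquad \rho_i=\max_{t\in T}|x_i^{\mathrm T}t|.$$

Second, let $H=\sum_{i\notin\mathcal K_1}a_ix_ix_i^{\mathrm T}$, with pseudoinverse $H^+$. For $i\notin\mathcal K_1$, put $z_i=(H^+)^{1/2}x_i$ and $\delta_i=2\tau R\|z_i\|$. We also give weight one to the high-leverage observations $\mathcal K_2=\{i\notin\mathcal K_1:\delta_i>\delta\}$.

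Third, let $\mathcal I$ be the set of remaining observations. For $i\in\mathcal I$, let $g_i\in\mathbb R^d$ hold the Taylor coefficients of the $i$th log-likelihood term at $\hat\beta_{\rm full}$, up to degree $\nu-1$. The higher-order terms are encoded by

$$\phi_i=\Big(\frac{\psi^{(p)}(u_i)}{p!}(2Rz_i)^{\otimes p}\Big)_{p\ge\nu}\in\mathcal H:=\bigoplus_{p\ge\nu}(\mathbb R^q)^{\otimes p}.$$

By Assumption 1, the $p$th component has norm at most $a_i\tau^{-2}\delta_i^p/\{p(p-1)\}$. Hence $\|\phi_i\|\le b_i:=a_i\tau^{-2}\delta_i^\nu$. Put $B=\sum_{i\in\mathcal I}b_i$. The weights on $\mathcal I$ are drawn by the random walk in Algorithm S.1, which has the following properties.

**Proposition 1.** *Algorithm S.1 stops after at most $2n+r_1$ steps in expectation. It returns nonnegative weights on $\mathcal I$, fewer than $4r_1$ of them nonzero, with $E(w_i)=1$ and $\sum_{\mathcal I}w_ig_i=\sum_{\mathcal I}g_i$. Moreover, $Z=\sum_{\mathcal I}(w_i-1)\phi_i$ satisfies*

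$$E\exp\langle Z,\zeta\rangle\le\exp(3B^2\|\zeta\|^2/r_1^2)\quad\text{for all }\zeta\in\mathcal H.\tag{3}$$

The scale in (3) is $B/r_1$, compared with $B/\sqrt{r_1}$ for independent sampling.

### 3.2 Theoretical Properties

The weighted log-likelihood has the same gradient and Hessian at $\hat\beta_{\rm full}$ as $\ell$. Every $\tilde\beta_k$ therefore exists and is unique. Probabilities below refer only to the subsampling.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $\epsilon_*=q\Lambda\delta^{\nu-2}/r_1+e^{-\lambda}$. The TABS subsample satisfies*

$$\|w\|_0\le4r_1+\frac{24\tau^2q\Lambda}{a\delta^2}\qquad\text{and}\qquad E\,\mathrm{TV}(\tilde\omega,\hat\omega)\le C\epsilon_*.\tag{4}$$

*There is also an event $\mathcal G$ of probability at least $1-C\epsilon_*$ such that*

$$E\big(\|\tilde\beta-\hat\beta\|_H\,\mathbb 1_{\mathcal G}\big)\le C\Lambda^{1/2}\epsilon_*.\tag{5}$$

*The constant $C$ is absolute.*

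Taking $\delta\asymp\epsilon^{1/\nu}$, $\lambda\asymp\log(1/\epsilon)$ and $r_1\asymp d+q\Lambda/\delta^2$ gives an error of order $\epsilon$, with a size that does not depend on $n$. When no observation is influential, the lower bound $a$ on the variances plays no role, and a subsample of fixed size becomes more accurate as $n$ grows.

**Corollary 1.** *Let Assumptions 1–3 hold with $D=q$ and $n\ge3$. Put $H_{\rm full}=\sum_ia_ix_ix_i^{\mathrm T}$ and $h=\max_ix_i^{\mathrm T}H_{\rm full}^{-1}x_i$. Take $\nu=3$, $\lambda=\log n$, $r_1=d+1$ and $\delta=2\tau Rh^{1/2}$, and suppose that $\delta\le1/2$. Then $\mathcal K_1$ and $\mathcal K_2$ are empty, $H=H_{\rm full}$, $\|w\|_0\le2(q+2)^2$, and*

$$\epsilon_*\le C\tau(q+\log n)^{3/2}h^{1/2}/q+1/n.$$

**Remark 1.** Suppose that $q\ge\log n$, that $\max_i\|x_i\|^2=O(q)$, and that the smallest eigenvalue of $H_{\rm full}$ is at least $cn$. If $n/q^2\to\infty$, Corollary 1 reproduces the weights with error $O(q/\sqrt n)$ and the estimator with Euclidean error $O_P(q^{3/2}/n)$. The latter is negligible relative to the usual full-data error $(q/n)^{1/2}$. The bounds in Theorem 4 of Yu et al. (2024) decay as $r^{-1/2}$ in the subsample size $r$ and do not improve with $n$.

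**Remark 2.** TABS needs one full-data fit of the full model, which the method of Yu et al. (2024) avoids. All candidates are then fitted on the subsample. Given that fit and $\mathcal K_1$, the subsample can be drawn in $O(nq^{\nu-1})$ operations plus a cost polynomial in $r_1$ and $\log n$; see Section S.1. For $\nu=3$, the first term is the cost of one Newton step. Finding $\mathcal K_1$ takes at most $2n$ convex programs in general, and none in the setting of Corollary 1.

## 4 Minimax Subsample Size

Let $\mathcal P(q,D)$ be the class of datasets and candidate pools with $q$ predictors and any $n$ that satisfy Assumptions 2–3 and $a\ge1/10$. Any smaller positive number could replace $1/10$. Define

$$\mathcal E(q,D,r)=\sup_{\mathcal P(q,D)}\ \inf_{\|w\|_0\le r}\mathrm{TV}(\tilde\omega,\hat\omega),\qquad r^*(q,D,\epsilon)=\min\{r\ge1:\mathcal E(q,D,r)\le\epsilon\}.$$

The infimum allows every method, random or deterministic, with unlimited computation.

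**Theorem 2.** *Consider logistic or Poisson regression. For each integer $\nu\ge2$ there is $c_\nu>0$ such that, for all $D\ge q$ and $1\le r\le c_\nu q^\nu$,*

$$\mathcal E(q,D,r)\ge c_\nu\min\{1,(qD/r)^{\nu/2}\}.$$

*The dataset giving this bound can have arbitrarily large $n$. When $D=q$, the pool can be taken to contain the full model.*

The proof gives each candidate model its own mixture of the two half fractions of a $2^\nu$ factorial design (Box and Hunter, 1961). The two fractions have the same lower-order margins, so the AIC values differ only through $\nu$-factor interactions. A small subsample misses most of these designs, and the remaining observations offer too few degrees of freedom to imitate them.

The upper and lower bounds match, which gives our main result.

**Theorem 3.** *Consider logistic or Poisson regression, and let $D\ge q$.*

*(i) For each integer $\nu\ge3$ there are $c_\nu,C_\nu>0$ such that, for $C_\nu q^{\nu-1}\le r\le c_\nu q^\nu$,*

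$$\mathcal E(q,D,r)\asymp\min\{1,(qD/r)^{\nu/2}\},$$

*with constants depending only on $\nu$.*

*(ii) For each $A\ge1$ there is $\epsilon_A>0$ such that, for $\epsilon\le\epsilon_A$ and $D/\epsilon\le q^A$,*

$$r^*(q,D,\epsilon)\asymp\min_{\nu\ge3}\big(q^{\nu-1}+qD\,\epsilon^{-2/\nu}\big),$$

*with constants depending only on $A$.*

*TABS attains both rates.*

The minimax error thus stays bounded away from zero until $r$ reaches order $q^2$. Beyond that point, its exponent changes each time $r$ passes a power of $q$. Table 1 lists the first regimes.

Table 1: Order of the minimax subsample size when the full model is a candidate.

| Accuracy | Size |
|---|---|
| $\epsilon\ge q^{-3/2}$, $\epsilon$ small | $q^2\epsilon^{-2/3}$ |
| $q^{-2}\le\epsilon\le q^{-3/2}$ | $q^3$ |
| $q^{-4}\le\epsilon\le q^{-2}$ | $q^2\epsilon^{-1/2}$ |
| $q^{-5}\le\epsilon\le q^{-4}$ | $q^4$ |

**Remark 3.** The size is at least of order $qD$, and $D$ may be any power of $q$. No bound polynomial in $q$ and $1/\epsilon$ can therefore hold for all pools, so Assumption 3 cannot be dropped.

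The pool in Theorem 2 is chosen to be difficult. The nearly quadratic dependence on $q$ persists for the most familiar pool and model.

**Theorem 4.** *Consider the normal linear model with unit variance and the pool of all $2^q$ subsets. There are absolute constants $c,\epsilon_0>0$ with the following property. For every large $q$, there is a dataset on which $\mathrm{TV}(\tilde\omega,\hat\omega)\le\epsilon_0$ implies $\|w\|_0\ge cq^2/\log q$.*

Here the log-likelihood is quadratic, so Carathéodory's theorem gives an exact subsample of size at most $\binom{q+2}{2}$. Theorem 4 is thus sharp up to the logarithm.

## 5 Conclusion

We have shown that the full-data S-AIC analysis can be reproduced from a subsample whose size does not depend on $n$. For logistic and Poisson regression we have found the smallest such size up to constants. The results are theoretical: we report no numerical experiments, and the constants in Theorem 2 are not explicit. We have not determined the optimal dependence on the smallest fitted variance, which matters for rare events. It also remains open whether the pool of all subsets is as hard as the worst pool.

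---

# Supplementary Material

## S.1 Detailed Algorithm

**Algorithm S.1** Thinning step of TABS

1. For $i\in\mathcal I$, set $\pi_i=\min(1,r_1b_i/B)$ and $\xi_i=\pi_i$. Let $\Sigma$ be the zero operator on $\mathcal H$.
2. While at least $3r_1$ of the $\xi_i$ lie in $(0,1)$, do the following.
   - Take a set $A$ of $3r_1$ such indices, and define $V\eta=\sum_{i\in A}\eta_i\phi_i/b_i$ for $\eta\in\mathbb R^A$.
   - Choose a unit vector $\eta\in\mathbb R^A$ such that
     - (a) $\sum\eta_ig_i/\pi_i=0$, $\sum\eta_i=0$ and $\sum\eta_i\xi_i=0$;
     - (b) $\eta$ is orthogonal to the eigenvectors of $V^*V$ with eigenvalue above 3;
     - (c) $V\eta$ is orthogonal to the eigenvectors of $\Sigma$ with eigenvalue above 3.
   - Let $\alpha$ be the largest number in $(0,1]$ for which both $\xi\pm\alpha\eta$ lie in $[0,1]^{\mathcal I}$.
   - Replace $\xi$ by $\xi\pm\alpha\eta$, using an independent fair sign. Add $\alpha^2(V\eta)\otimes(V\eta)$ to $\Sigma$.
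3. Return $w_i=\xi_i/\pi_i$.

The algorithm uses the $\phi_i$ only through their inner products, which are geometrically convergent power series in $z_i^{\mathrm T}z_j$.

To obtain the cost in Remark 2, first apply recombination (Litterer and Lyons, 2012) within groups. Leave the points with $b_i>B/r_1^2$ unchanged. Pack the others into $O(r_1^2)$ groups, each with total $b_i$ at most $2B/r_1^2$.

In each group, split the surviving points into $2(d+1)$ clusters of nearly equal size. The nonnegative cluster multipliers that preserve the weighted totals of $(g_i,b_i)$ form a polytope whose vertices have at most $d+1$ nonzero entries. Move from $\mathbf 1$ to a vertex by mean-zero steps, each reaching a smaller face. Repeat until at most $2(d+1)$ points survive. The number of points falls geometrically, so the total cost is $O(nd)$ plus a polynomial in $r_1$ and $\log n$.

The groups contribute independent centered errors to $Z$, each with norm at most twice the group's total $b_i$. Now run Algorithm S.1 on the $O(r_1^2d)$ reweighted survivors. By Hoeffding's lemma, the combined weights satisfy (3) with 7 in place of 3, which changes only the constant in Theorem 1.

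## S.2 Proofs

### S.2.1 Some useful lemmas

Assumption 1 with $p=3$ gives $\ddot\psi(u+s)\ge e^{-\tau|s|}\ddot\psi(u)$. Therefore

$$\ddot f_i(s)\ge a_i/e\quad\text{and}\quad f_i(s)\ge a_is^2/(2e)\qquad\text{for }|s|\le1/\tau.\tag{S.1}$$

**Lemma S.1.** *Under Assumptions 1–2, $\sum_{i\in\mathcal K_1}a_i\le2e\tau^2q\Lambda$.*

*Proof.* Let $j\in\mathcal K_1$ and $|s|\le\rho_j$. The number $s/(\tau\rho_j)$ lies between $0$ and $s$, and its modulus is at most $1/\tau$. Convexity and (S.1) give

$$f_j(s)\ge f_j\{s/(\tau\rho_j)\}\ge a_js^2/(2e\tau^2\rho_j^2).$$

For $i\in\mathcal K_1$, choose $t^{(i)}\in T$ and a sign $\varsigma_i$ with $\varsigma_ix_i^{\mathrm T}t^{(i)}=\rho_i$. The matrix

$$G_{ji}=(a_ia_j)^{1/2}\varsigma_i\,x_j^{\mathrm T}t^{(i)}/\rho_j,\qquad i,j\in\mathcal K_1,$$

has rank at most $q$ and trace $\sum_{\mathcal K_1}a_i$. Its squared Frobenius norm is at most

$$2e\tau^2\sum_{i\in\mathcal K_1}a_iF(t^{(i)})\le2e\tau^2\Lambda\operatorname{tr}G.$$

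The claim follows from $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$. □

The next lemma concerns logistic or Poisson regression with an intercept and $\nu\ge2$ sets of $J$ predictors each. Call a pair $(x,y)$ a *low-order pattern* if $y\in\{0,1\}$, the intercept of $x$ is 1, and one of the following holds:

- $x=\mathbf 1$;
- the other entries of $x$ lie in $\{0,\pm1\}$, and at most $\nu-1$ of them are nonzero.

Give the low-order patterns nonnegative weights $\alpha$. Consider the $J^\nu$ models that contain the intercept and one predictor from each set, and let $\Phi(\alpha)\in\mathbb R^{J^\nu}$ list the suprema of their weighted log-likelihoods. These are finite because $yu-\psi(u)$ is bounded above. Put

$$\mathcal A=\{\gamma_1\Phi(\alpha)+\gamma_2\mathbf 1:\alpha\ge0,\ \gamma_1,\gamma_2\in\mathbb R\}.$$

**Lemma S.2.** *There are $J$ and an integer vector $v\in\mathbb Z^{J^\nu}$, depending only on $\nu$ and $\psi$, such that $\|\chi v-z\|_\infty\ge|\chi|$ for all $\chi\in\mathbb R$ and $z\in\mathcal A$.*

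*Proof.* The number of low-order patterns is $N\le2\{1+(2\nu J+1)^{\nu-1}\}$. Choose $J$ with $N+2<J^\nu$.

The graph of $\Phi$ is defined by a first-order formula in the real field with exponentiation, which is an o-minimal structure (Wilkie, 1996). In such a structure, definable maps do not increase dimension, a definable set and its closure have the same dimension, and a definable set of less than full dimension has empty interior (van den Dries, 1998, Chapter 4). The closure of $\mathcal A$ thus has dimension at most $N+2$, and its complement is a nonempty open set.

Take a rational point of that complement. Since $\mathcal A$ is invariant under multiplication by nonzero scalars, a suitable multiple $v$ of this point is integral and has sup-norm distance at least 1 from $\mathcal A$. The same invariance gives the claim for every $\chi$. □

### S.2.2 Proof of Proposition 1

*Proof.* By (a), each step preserves $\sum\xi_i$ and $\sum\xi_ig_i/\pi_i$, and lowers $\sum\xi_i(1-\xi_i)$ by exactly $\alpha^2$. Hence the sum of $\alpha^2$ over all steps is at most $\sum\pi_i\le r_1$. By (b), $\|V\eta\|^2\le3$, so $\operatorname{tr}\Sigma\le3r_1$ at all times. Also $\operatorname{tr}V^*V\le3r_1$.

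Each of these two operators therefore has at most $r_1-1$ eigenvalues above 3. Conditions (a)–(c) impose at most $d+2+2(r_1-1)<3r_1$ linear constraints, so $\eta$ always exists.

At most $r_1$ steps have $\alpha=1$. Every other step fixes a coordinate at 0 or 1 with probability at least $1/2$. This bounds the expected number of steps. At the end, fewer than $3r_1$ coordinates are fractional and at most $r_1$ equal one. Since $\xi$ is a bounded martingale, $E(w_i)=1$.

By (c), an update changes $\Sigma$ only on the invariant subspace where its norm is at most 3, and the update itself has norm at most 3. By induction, $\|\Sigma\|\le6$ throughout.

Let $X=\sum_i(\xi_i-\pi_i)\phi_i/b_i$, whose increments are $\pm\alpha V\eta$. Since $\cosh x\le e^{x^2/2}$, the process $\exp\{\langle X,\zeta\rangle-\langle\Sigma\zeta,\zeta\rangle/2\}$ is a supermartingale. Fatou's lemma gives $E\exp\langle X,\zeta\rangle\le\exp(3\|\zeta\|^2)$ at termination. Coordinates with $\pi_i=1$ never move, so $Z=(B/r_1)X$. This proves (3). □

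### S.2.3 Proof of Theorem 1

*Proof.* **Step 1: size.** We have $\sum_{i\notin\mathcal K_1}a_i\|z_i\|^2=\operatorname{rank}H\le q$, so $\sum_{i\notin\mathcal K_1}a_i\delta_i^2\le8e\tau^2q\Lambda$. It follows that

$$|\mathcal K_2|\le\frac{8e\tau^2q\Lambda}{a\delta^2},\qquad B\le8eq\Lambda\delta^{\nu-2}.$$

Lemma S.1, Proposition 1 and $\delta\le1/2$ now give the size bound.

Put $\sigma=B/r_1\le8e\epsilon_*$. We may assume that $\epsilon_*$ is below a small absolute constant. Otherwise the remaining claims are trivial, with $\mathcal G$ empty.

**Step 2: the error process.** For $t\in T$, put $s=H^{1/2}t$. Then $x_i^{\mathrm T}t=z_i^{\mathrm T}s$ for $i\notin\mathcal K_1$. By (S.1),

$$\nabla^2F(t)\succeq H/e,\qquad\|s\|^2\le2eF(t)\le R^2\qquad(t\in T).\tag{S.2}$$

For $i\in\mathcal I$ we have $|z_i^{\mathrm T}s|\le1/(4\tau)$. On this range, Assumption 1 makes the Taylor series of $\psi$ at $u_i$ converge to $\psi$.

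Define

$$F_w(t)=\ell(\hat\beta_{\rm full})-\ell_w(\hat\beta_{\rm full}+t),\qquad\Psi(s)=\big(\{s/(2R)\}^{\otimes p}\big)_{p\ge\nu}.$$

The terms of degree below $\nu$ are matched exactly, so

$$F_w(t)=F(t)+\Delta(s),\qquad\Delta(s)=\langle Z,\Psi(s)\rangle\qquad(t\in T).\tag{S.3}$$

For $\|s\|\le R$ we have $\|\Psi(s)\|\le1$. By (3), $\Delta(s)$ is sub-Gaussian with scale $C\sigma$.

Now take $\|s\|\le R$ and $\|v\|\le1$, and differentiate $\Psi$ at $s$ in the direction $Rv$. The $p$th component of the derivative is a $p^22^{-p}$-Lipschitz function of $(s/R,v)$. By (3), the process $Rv^{\mathrm T}\nabla\Delta(s)$ therefore has sub-Gaussian increments of scale $C\sigma$ times the Euclidean distance in $(s/R,v)$. It is indexed by a product of two unit balls in $\mathbb R^q$, and it vanishes at $v=0$.

Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) shows that its supremum is at most $C\sigma(\sqrt q+\sqrt\lambda)$ with probability at least $1-2e^{-\lambda}$. Since $R\ge\sqrt q+\sqrt\lambda$, there is an event $\mathcal G_0$ of at least that probability on which

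$$\sup_{\|s\|\le R}\|\nabla\Delta(s)\|\le\gamma:=C_1\sigma.\tag{S.4}$$

By the reduction in Step 1, we may assume $\gamma\le1/10$.

In Steps 3 and 4 we work on $\mathcal G_0$. Since $\Delta(0)=0$, we have $|F_w-F|\le\gamma R<\Lambda/4$ on $T$. Put $t_k=\hat\beta_k-\hat\beta_{\rm full}$ and $\tilde t_k=\tilde\beta_k-\hat\beta_{\rm full}$, and define

$$W_k=e^{-F(t_k)-q_k},\qquad\tilde W_k=e^{-F_w(\tilde t_k)-q_k},\qquad W=\sum_kW_k.$$

Then $\hat\omega_k\propto W_k$ and $\tilde\omega_k\propto\tilde W_k$, and Assumption 3 gives $W\ge e^{-D-q}$. Call model $k$ *near* if $F(t_k)\le\Lambda/2$, and *far* otherwise.

**Step 3: far models.** A point $t\notin T$ equals $\vartheta t'$ with $\vartheta>1$ and $F(t')=\Lambda$. Since $F_w$ is convex and $F_w(0)=0$,

$$F_w(t)\ge3\vartheta\Lambda/4,\qquad\|t\|_H\le\vartheta R.\tag{S.5}$$

Combine this with the bounds on $T$. Every $t$ with $F(t)>\Lambda/2$ then satisfies $F_w(t)\ge\Lambda/4$ and $\|t\|_H\le4RF_w(t)/\Lambda$. The function $xe^{-x}$ decreases for $x\ge1$, and $2^qe^{-\Lambda/4}\le e^{-\lambda}W$. Hence

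$$\sum_{\rm far}\tilde W_k\le e^{-\lambda}W,\qquad\sum_{\rm far}\tilde W_k\|\tilde t_k\|_H\le Re^{-\lambda}W.\tag{S.6}$$

The same argument gives these bounds for $W_k$ and $t_k$.

**Step 4: near models.** Here $F_w(t_k)<3\Lambda/4$, so (S.5) forces $\tilde t_k\in T$. Write $s_k=H^{1/2}t_k$ and $\iota_k=\|\tilde t_k-t_k\|_H$. The gradient of $F$ at $t_k$ is orthogonal to $\tilde t_k-t_k$. Thus (S.2)–(S.4) give

$$0\ge F_w(\tilde t_k)-F_w(t_k)\ge\frac{\iota_k^2}{2e}-\gamma\iota_k\ge-\frac{e\gamma^2}2.$$

Consequently,

$$\iota_k\le2e\gamma,\qquad|\log(\tilde W_k/W_k)|\le|\Delta(s_k)|+e\gamma^2/2.\tag{S.7}$$

**Step 5: the weights.** The points $s_k$ are not random. For each near model, (S.7) and the sub-Gaussian bound for $\Delta(s_k)$ yield

$$E\big(|\tilde W_k/W_k-1|\,\mathbb 1_{\mathcal G_0}\big)\le E\exp\{|\Delta(s_k)|+e\gamma^2/2\}-1\le C\sigma.$$

Let $U=\sum_k|\tilde W_k-W_k|/W$. Averaging the last bound with weights $W_k/W$ and using (S.6) gives $E(U\mathbb 1_{\mathcal G_0})\le C\epsilon_*$. The triangle inequality gives $\mathrm{TV}(\tilde\omega,\hat\omega)\le U$. Adding $\mathrm{pr}(\mathcal G_0^c)\le2e^{-\lambda}$ proves (4).

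**Step 6: the estimator.** Let $\mathcal G=\mathcal G_0\cap\{U\le1/2\}$. Markov's inequality gives $\mathrm{pr}(\mathcal G^c)\le C\epsilon_*$. On $\mathcal G$ we have $\sum_k\tilde W_k\ge W/2$. Write

$$\tilde\beta-\hat\beta=\sum_k(\tilde\omega_k\tilde t_k-\hat\omega_kt_k).$$

In the seminorm $\|\cdot\|_H$, the near models contribute at most $2e\gamma+2RU$ by (S.2) and (S.7). The far models contribute at most $3Re^{-\lambda}$ by (S.6). Taking expectations proves (5). □

### S.2.4 Proof of Corollary 1

*Proof.* If $\|t\|_{H_{\rm full}}=2R$, then $|x_i^{\mathrm T}t|\le\delta/\tau$ for all $i$, and (S.1) gives $F(t)\ge4\Lambda$. The convex set $T$ therefore lies inside this ellipsoid. Hence $\rho_i\le\delta/\tau$, so $\mathcal K_1$ is empty and $H=H_{\rm full}$. Then $\delta_i\le\delta$, so $\mathcal K_2$ is empty. The size is below $4r_1\le2(q+2)^2$. Substituting $\Lambda\le12(q+\log n)$ and $r_1\ge q^2/2$ bounds $\epsilon_*$. □

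### S.2.5 Proof of Theorem 2

*Proof.* Constants depend only on $\nu$ and $\psi$. A small constant $c_0$ is fixed last, and the constants in $O(\cdot)$ do not depend on it. By decreasing $c_\nu$, we may assume that $q$ is large.

**Step 1: the pool.** Take $J$ and $v$ from Lemma S.2, and put $M=\|v\|_\infty$. Let $b$ be the largest power of two with $1+\nu Jb\le q$, so that $b\asymp q$. Let $\mathbb G$ be the vector space over $\mathbb Z_2$ with $b$ elements.

For small $c_\nu$ we have $2r\le b^\nu$. There is then a subgroup $\mathcal B\subset\mathbb G^\nu$ that contains the diagonal and whose order is the least power of two not below $\max(2r,b^2)$. Define

$$n_1=|\mathcal B|/b,\qquad\theta=\big\lfloor c_0\min\{n_1,(Dn_1)^{1/2}\}\big\rfloor/n_1.$$

Since $b\le n_1\le\max(4r/b,b)$ and $D\ge q$,

$$n_1\theta\ge1,\qquad n_1\theta^2\le c_0^2D,\qquad c\,c_0\min\{1,(qD/r)^{1/2}\}\le\theta\le c_0.\tag{S.8}$$

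Predictor 0 is the intercept. Among the others, reserve $\nu$ disjoint sets, each labelled by $\mathbb G\times\mathbb Z_J$. A *cell* is an element $\mathbf j=(j_1,\dots,j_\nu)$ of the subgroup $\mathcal B\times\mathbb Z_J^\nu$ of $(\mathbb G\times\mathbb Z_J)^\nu$. It picks one predictor from each set. A *box* consists of the $J^\nu$ cells with a given component in $\mathcal B$. Let $v_{\mathbf j}$ be the entry of $v$ indexed by the component of $\mathbf j$ in $\mathbb Z_J^\nu$.

Each cell defines one candidate model, containing the intercept and the predictors $j_1,\dots,j_\nu$. Because $\mathcal B$ contains the diagonal, every reserved predictor belongs to exactly $n_1J^{\nu-1}$ cells.

**Step 2: the data.** The function $\psi^{(\nu)}$ is analytic and not identically zero. We can therefore choose $u_0$ with $\psi^{(\nu)}(u_0)\ne0$ such that $\mu=\dot\psi(u_0)$ is a rational number in $[1/3,1/2]$. Then $\ddot\psi(u_0)\ge2/9$.

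Choose a positive integer $\kappa$ such that $\kappa\mu$ is an integer. A *packet* at $x$ consists of $\kappa$ observations with covariate $x$, of which $\kappa\mu$ have response 1 and the rest have response 0. With $\mathbf e_j$ denoting the unit vectors, the data are:

1. $n_1$ packets at $\mathbf 1$, in which a total of $n_1\theta$ responses are changed from 0 to 1;
2. $n_1$ packets at $\mathbf e_0+\mathbf e_j$, for each $j=1,\dots,q-1$;
3. any number $n_0\ge n_1/\theta$ of packets at $\mathbf e_0$;
4. $M+v_{\mathbf j}\prod_l\varsigma_l$ packets at $\mathbf e_0+\sum_l\varsigma_l\mathbf e_{j_l}$, for each cell $\mathbf j$ and each $\varsigma\in\{\pm1\}^\nu$.

The covariates span $\mathbb R^q$, and $n_0$ can be arbitrarily large. With $f(s)=\psi(u_0+s)-\psi(u_0)-\mu s$,

$$\ell(u_0\mathbf e_0+t)-\ell(u_0\mathbf e_0)=n_1\theta\,\mathbf 1^{\mathrm T}t-\kappa\sum_{\rm packets}f(x^{\mathrm T}t).\tag{S.9}$$

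We have $f(s)\ge c\min(s^2,|s|)$. For small $\theta$, the function $\theta s-\kappa f(s)$ is thus at most $C\theta^2$, and it is negative unless $|s|\le C\theta$. The packets of the first kind then show that (S.9) is at most $Cn_1\theta^2$.

Wherever (S.9) is nonnegative, the first three kinds of packets force $\mathbf 1^{\mathrm T}t$, all $t_0+t_j$, and $t_0$ to be $O(\theta)$. Hence $x^{\mathrm T}t=O(\theta)$ for every observation there.

The full model and all candidates therefore have maximizers, and these maximizers obey the same bounds. For small $c_0$, we get $a\ge1/10$. By (S.8), every candidate is also within $D/2$ of the full model in maximized log-likelihood. The instance belongs to $\mathcal P(q,D)$.

**Step 3: the full-data weights.** Restrict (S.9) to the model of cell $\mathbf j$, and denote its coordinates by $t_0,t_1,\dots,t_\nu$. Any other cell $\mathbf j'$ differs from $\mathbf j$ in some position. Summing over the sign in that position removes $v_{\mathbf j'}$.

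The cells form a group. The number of cells that agree with $\mathbf j$ in exactly a given set of positions thus does not depend on $\mathbf j$. The restricted function is therefore $G(t)-v_{\mathbf j}Q(t)$, where $G$ is the same for all cells and

$$Q(t)=\kappa\sum_\varsigma\Big(\prod_l\varsigma_l\Big)f\Big(t_0+\sum_l\varsigma_lt_l\Big)=\kappa\int_{-t_1}^{t_1}\!\!\cdots\!\int_{-t_\nu}^{t_\nu}\psi^{(\nu)}\Big(u_0+t_0+\sum_ls_l\Big)\,ds.$$

We next locate the maximizer. Only $O(n_1)$ packets involve any of the predictors $j_1,\dots,j_\nu$, while at least $n_1/\theta$ involve none. The score equation for the intercept gives $\dot f(t_0)=O(\theta^2)$, so $t_0=O(\theta^2)$.

Since $\dot f(s)=\ddot\psi(u_0)s+O(s^2)$, the remaining score equations, divided by $n_1$, are

$$\theta=\kappa\ddot\psi(u_0)\Big\{(1+2^\nu MJ^{\nu-1})t_l+\sum_{l'=1}^\nu t_{l'}\Big\}+O(\theta^2),\qquad l=1,\dots,\nu.$$

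When $\nu=2$, the cell's own packets add a cross term of order $\theta/n_1$, which is $O(\theta^2)$ by (S.8). Hence $t_l=c_*\theta+O(\theta^2)$, with one constant $c_*>0$ for all $l$ and all cells. At each maximizer, therefore,

$$Q(t)=\chi+O(\theta^{\nu+1}),\qquad\chi:=\kappa\psi^{(\nu)}(u_0)(2c_*\theta)^\nu.$$

The difference between the maxima for cells $\mathbf j$ and $\mathbf j'$ lies between the values of $-(v_{\mathbf j}-v_{\mathbf j'})Q$ at the two maximizers. All cell models have the same dimension, so

$$\log\hat\omega_{\mathbf j}=\text{constant}-\chi v_{\mathbf j}+O(\theta^{\nu+1}).\tag{S.10}$$

For small $c_0$, the cell weights are within a factor of two of one another.

If $D=q$, we may add the full model to the pool. It gains at most $q/2$ in log-likelihood and pays an extra penalty $q-\nu-1$, so its weight is at most that of any cell. In either case, $\hat\omega_{\mathbf j}\ge1/(4|\mathcal B|J^\nu)$.

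**Step 4: the subsample weights.** Let $\|w\|_0\le r$. Call a box *missed* if all observations of the fourth kind that belong to its cells have weight zero. Since $r\le|\mathcal B|/2$, at least half of the boxes are missed.

Fix a missed box, and restrict the covariates to the intercept and the $\nu J$ predictors of that box. A selected observation of the fourth kind belongs to another box, so at least one of its $\nu$ predictors is removed. Every selected observation thus becomes a low-order pattern. The vector of $\log\tilde\omega_{\mathbf j}$ over the box consequently lies in $\mathcal A$.

By Lemma S.2 and (S.10), some cell of the box satisfies

$$|\log(\tilde\omega_{\mathbf j}/\hat\omega_{\mathbf j})|\ge|\chi|-O(\theta^{\nu+1})\ge|\chi|/2,$$

provided that $c_0$ is small. We may also assume $|\chi|\le1$, so $|\tilde\omega_{\mathbf j}-\hat\omega_{\mathbf j}|\ge\hat\omega_{\mathbf j}|\chi|/4$ for this cell. Summing over the missed boxes gives

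$$\mathrm{TV}(\tilde\omega,\hat\omega)\ge\frac{|\chi|}{64J^\nu}\ge c\,\theta^\nu.$$

The theorem follows from (S.8). □

### S.2.6 Proof of Theorem 3

*Proof.* (i) The lower bound is Theorem 2. For the upper bound, take $\lambda=q$, so that $\Lambda\le16D$. Set $r_1=\lfloor r/8\rfloor$ and $\delta^2=480\tau^2q\Lambda/r$. For large $C_\nu$ we have $r_1>d$.

If $\delta>1/2$, then $qD/r$ is bounded below and there is nothing to prove. Otherwise Theorem 1 gives a size at most $r$ and an expected error at most $C\{(qD/r)^{\nu/2}+e^{-q}\}$. The term $e^{-q}$ can be absorbed, because $(qD/r)^{\nu/2}\ge q^{-\nu^2/2}$. Some realization is at least as accurate as the expectation.

(ii) Write $U_\nu=qD\epsilon^{-2/\nu}$, which decreases in $\nu$. Let $\nu_*$ be the least $\nu\ge3$ with $U_\nu\le q^\nu$. Since $U_\nu\le q^{A+1}$, we have $\nu_*\le A+3$. We also have $U_{\nu_*-1}\ge q^{\nu_*-1}$. This follows from minimality when $\nu_*>3$, and from $D\ge q$ when $\nu_*=3$.

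For $\nu>\nu_*$, the term $q^{\nu-1}$ is at least $\max(q^{\nu_*-1},U_{\nu_*})$. For $\nu<\nu_*$, the term $U_\nu$ is at least this maximum. The minimum in the theorem is thus within a factor of two of $\max(q^{\nu_*-1},U_{\nu_*})$.

For the upper bound, let $\epsilon'=\epsilon/(2C)$, with $C\ge1$ the constant of Theorem 1. Apply that theorem with

$$\nu=\nu_*,\qquad\lambda=\log(1/\epsilon'),\qquad\delta=(\epsilon')^{1/\nu}/2,\qquad r_1=d+\lceil q\Lambda/\delta^2\rceil.$$

Then $\Lambda\le C_AD$ and $\epsilon_*\le2\epsilon'$. The expected error is at most $\epsilon$, and the size is at most $C_A(q^{\nu_*-1}+U_{\nu_*})$.

For the lower bound, take $\epsilon_A$ below the constants of Theorem 2 for all $2\le\nu\le A+3$. If $\mathcal E(q,D,r)\le\epsilon$, that theorem gives $r\ge c_A\min(q^\nu,U_\nu)$ for each such $\nu$. The choice $\nu=\nu_*$ gives $r\ge c_AU_{\nu_*}$, and the choice $\nu=\nu_*-1$ gives $r\ge c_Aq^{\nu_*-1}$. □

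### S.2.7 Proof of Theorem 4

*Proof.* **Step 1: a family of datasets.** Consider symmetric $q\times q$ matrices $\Xi$ with zero diagonal and other entries $\pm1$. At least half of them have spectral norm at most $C\sqrt q$ (Vershynin, 2018, Corollary 4.4.8). By Hoeffding's inequality and greedy selection, these contain a family $\mathcal F$ of at least $e^{cq^2}$ matrices, any two of which differ in at least $q^2/10$ entries above the diagonal.

Let $\eta>0$ be a small constant, and put $\varrho^2=1-\eta(q-1)/q$. The dataset for $\Xi\in\mathcal F$ consists of:

- the covariates $(\eta/q)^{1/2}(\mathbf e_j+\Xi_{jk}\mathbf e_k)$, $j<k$, with response 0;
- the covariates $\varrho\,\mathbf e_j$, $j=1,\dots,q$, with response $\sqrt2/\varrho$.

All these datasets are subsets of one list of $q^2$ observations. We have $\sum x_ix_i^{\mathrm T}=I+\eta\Xi/q$ and $\sum y_ix_i=\sqrt2\,\mathbf 1$. Let $\mathbf 1_S$ be the indicator vector of a model $S$. Expanding the inverse of the Gram matrix gives, uniformly in $S$,

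$$L_S(\mathbf 1)-|S|=-\eta\,\mathbf 1_S^{\mathrm T}\Xi\mathbf 1_S/q+O(\eta^2).$$

**Step 2: separation.** Let $S$ and $S'$ be independent uniformly random subsets, and put

$$P_\Xi=(\mathbf 1_{S'}^{\mathrm T}\Xi\mathbf 1_{S'}-\mathbf 1_S^{\mathrm T}\Xi\mathbf 1_S)/q.$$

Then $\log(\hat\omega_S/\hat\omega_{S'})=\eta P_\Xi+O(\eta^2)$. For any symmetric $\Xi$ with zero diagonal,

$$E(P_\Xi^2)=(\|\Xi\mathbf 1\|^2/2+\|\Xi\|_F^2/4)/q^2.$$

Hence $\|P_\Xi\|_2\le C$ and $\|P_\Xi-P_{\Xi'}\|_2\ge c$ for distinct $\Xi,\Xi'\in\mathcal F$.

A polynomial of degree two in independent signs satisfies $\|P\|_p\le(p-1)\|P\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). With the Paley–Zygmund inequality, this gives an absolute $c_1\in(0,1)$ such that

$$\mathrm{pr}(|P_\Xi-P_{\Xi'}|\ge c_1)\ge c_1.$$

It also gives $E\exp(\eta|P_\Xi|)\le2$ for small $\eta$. Fix $\eta$ so small that the remainder $O(\eta^2)$ is at most $c_1\eta/8$ and

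$$E(2^{-q}/\hat\omega_S)=E(\hat\omega_{S'}/\hat\omega_S)\le3.$$

By the Cauchy–Schwarz inequality, a set of models with total $\hat\omega$-weight $z$ then has uniform probability at most $(3z)^{1/2}$.

Suppose that every $\Xi\in\mathcal F$ admits a subsample of size at most $r\le q^2$ with error at most $\epsilon_0$. Let $h_\Xi=\log(\tilde\omega_S/\tilde\omega_{S'})$ be computed from that subsample. The models with $|\log(\tilde\omega_S/\hat\omega_S)|>c_1\eta/16$ have total $\hat\omega$-weight at most $C\epsilon_0$. For small $\epsilon_0$ and a large constant $C_2$, it follows that

$$|h_\Xi-\eta P_\Xi|\le c_1\eta/4\quad\text{and}\quad|h_\Xi|\le C_2$$

outside an event of probability $c_1/4$.

Let $\vartheta$ be independent and uniform on $[-C_2,C_2]$. For $\Xi\ne\Xi'$, the signs of $h_\Xi-\vartheta$ and $h_{\Xi'}-\vartheta$ then differ with probability at least an absolute positive constant. Since $|\mathcal F|\le2^{q^2}$, a union bound yields $N\asymp q^2$ triples $(S,S',\vartheta)$, with $N\ge q^2$, on which the members of $\mathcal F$ have distinct sign vectors with no zero entry.

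**Step 3: counting.** There are at most $(q^2+1)^r$ possible supports. Fix one, and restrict $S$ to a maximal set of columns that are linearly independent on it. The weighted least squares formula shows that $L_S(w)$ is a ratio of polynomials of degree at most $q+1$ in the positive weights, with positive denominator. Each of the $N$ signs is therefore the sign of a polynomial of degree at most $2q+2$ in at most $r$ variables.

By Warren (1968), $N\ge r$ real polynomials of degree at most $k$ in $r$ variables take at most $(4ekN/r)^r$ sign vectors with no zero entry. Thus $e^{cq^2}\le(Cq^5)^r$, which gives $r\ge cq^2/\log q$. □
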